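\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\bm{E}}
\newcommand{\Prob}{\bm{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gfit}{G^{\mathrm{fit}}}
\newcommand{\sfit}{s_{\mathrm{fit}}}
\newcommand{\seval}{s_{\mathrm{eval}}}

\title{A Short Proof of Predictive-Gain Inference\\ in Federated Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The measured benefit of federation to a client is random through both the data that fit the predictors and the data that audit them. Jiang and Vidyashankar proved that, for Nadaraya--Watson regression with heterogeneous clients, the audited gain is asymptotically normal about its repeated-fitting mean, with asymptotically independent fitting and audit components and a consistently estimable variance. We give a short proof of the whole theorem, with the same scales and the same variance estimators. One Taylor inequality in four real variables reduces the error to a sum of independent terms, one for each fitting or audit observation. The estimated standard errors are Euclidean norms of vectors close to these terms. Lyapunov's theorem and the triangle inequality then finish the argument. No conditional limit theory is used, and response moments of any order above two suffice.
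\end{abstract}

\section{Introduction}
\label{sec:intro}

A client in a federated system can predict from its own data, or it can mix its local predictor with one that a server assembles from the summaries of all clients. When the client populations differ, mixing may help or hurt. \citet{JV2026}, henceforth JV, measure the effect for Nadaraya--Watson regression \citep{Nadaraya1964,Watson1964} by the reduction in squared loss on an independent audit sample. Their main result, Theorem~5.1, stated in full as their Theorem~B.12, is a studentized central limit theorem for this gain about its mean under repeated fitting.

The proof in JV passes through eleven intermediate results. On the fitting side, it expands the gain in the predictors and the predictors in the kernel summaries, with separate estimates for a denominator floor, for clipping, and for a quadratic term. On the audit side, it works with conditional laws given the fit. That requires a conditional Berry--Esseen bound, weak convergence of random probability measures, stabilization of a random variance, and a conditional von Bahr--Esseen inequality. Characteristic functions and a subsequence argument join the two sides. We know of no other proof.

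The closest related literature concerns risk estimation by data splitting. \citet[Theorem~3]{AusternZhou2020} use Stein's method to obtain a normal limit whose variance has a training part and a test part, for identically distributed data under fourth-moment stability conditions. Replacing a fitted loss by a deterministic one inside a centered test average is a standard step; see \citet{ChernozhukovEtAl2018}, \citet{BayleEtAl2020}, \citet{WilliamsonEtAl2023}, and \citet{XuZhengYang2026}. We borrow that step. In those four papers the fit makes no first-order contribution to the error, because of orthogonality or because the target is conditional on the fit, whereas here it does. To extract this contribution we linearize in the kernel summaries, as in \citet{Newey1994}. We control the remainder as in the delta method for moments of \citet[Section~27.7]{Cramer1946}, where a function need only be bounded globally and smooth locally; see also \citet{Oehlert1992}. The link between normal limits and sums of squares goes back to \citet{Raikov1938}. The model, the influence terms, the variance estimators, and the $\ell^2$ comparison of estimated and true fitting influences are those of JV.

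Our contribution is to combine these devices so that most of the original argument is no longer needed. There are three simplifications. First, we treat floor, ratio, clipping, and loss as one bounded function, so that one remainder replaces four. Second, we freeze the predictors in the audit term before taking any limit. The leading fitting and audit sums are then exactly independent, and the conditional limit theory disappears. Third, we bound each influence pathwise by a multiple of $1+|Y|$. This gives the Lyapunov condition and controls the plug-in error, and no third or fourth moments are required.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:inference} gives the assumptions and the theorem, and Section~\ref{sec:discussion} compares the two proofs. The complete proof is in the Appendix and uses no result of JV.

\section{Federated fit and audit protocol}
\label{sec:setup}

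We work in a triangular array with stage index $t\to\infty$. The number of clients, their laws, sample sizes and weights, the bandwidth, and the client under study may all change with $t$. We omit $t$ from the notation and write $|\cdot|$ for the Euclidean norm in any dimension.

\subsection{Local and federated estimators}

The fitting data are finitely many independent pairs $Z_a=(X_a,Y_a)\in\mathbb R^2$, $a\in\mathcal I$, each drawn from the law of the client that holds it. Observation $a$ has deterministic coefficients $r_{a,L}$ in the local fit and $r_{a,F}$ in the server fit. In the basic protocol, an observation from a client with sample size $n_j$ and weight $\pi_j$ has $r_{a,F}=\pi_j/n_j$, while $r_{a,L}$ is $1/n_j$ for the client under study and zero otherwise. The two fits may therefore share observations.

With $K_h(u)=h^{-1}K(u/h)$ and $i\in\{L,F\}$, the kernel summaries are
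\[
\widehat A_i(x)=\sum_a r_{a,i}K_h(x-X_a)Y_a,
\qquad
\widehat B_i(x)=\sum_a r_{a,i}K_h(x-X_a).
\]
Denote their means by $A_i$ and $B_i$. The finite-bandwidth targets and the fitted predictors are
\begin{equation}
m_i=\frac{A_i}{B_i},
\qquad
\widehat m_i=\Pi\left(\frac{\widehat A_i}{\max\{\widehat B_i,\,c_0/2\}}\right),
\label{eq:fit}
\end{equation}
where $c_0>0$ is fixed and $\Pi$ is the projection onto a fixed compact interval $J$. We collect them into pairs $m=(m_L,m_F)$ and $\widehat m=(\widehat m_L,\widehat m_F)$, and put $\overline m=\E\widehat m$.

\subsection{Audited, fitted, and marginal gain}

Fix $\alpha\in[0,1)$. For a pair of predictions $v=(v_L,v_F)$ and a response $y$, mixing reduces the squared loss by
\[
w(v;y)=(y-v_L)^2-\{y-\alpha v_L-(1-\alpha)v_F\}^2 .
\]
This function is affine in $y$, and its gradient $\nabla w$ in $v$ is linear in $(v,y)$. Put
\[
W(x,y)=w(\widehat m(x);y),
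\qquad
W^0(x,y)=w(\overline m(x);y).
\]
The audit observations $Z'_\ell=(X'_\ell,Y'_\ell)$, $1\le\ell\le N$, are i.i.d.\ with law $Q$ and independent of the fitting data. The law $Q$ has regression function $m^Q$, and its covariate marginal $Q_X$ is carried by the evaluation region $\mathcal X$. The audited, fitted, and marginal gains are
\[
\widehat G=\frac1N\sum_\ell W(Z'_\ell),
\qquad
\Gfit=\int W\,dQ,
\qquad
\Gamma=\E\Gfit .
\]

\section{Inference for the marginal gain}
\label{sec:inference}

We first recall the scales and variance estimators of JV, and then state the conditions under which they studentize $\widehat G-\Gamma$.

\subsection{Influence terms and variance estimators}

Let $c=\nabla w(\overline m;m^Q)$ and $\widetilde c=\nabla w(m;m^Q)$, both functions of $x$ with values in $\mathbb R^2$. Define $\phi_a=(\phi_{a,L},\phi_{a,F})$ by
\[
\phi_{a,i}(x)=r_{a,i}\,\frac{K_h(x-X_a)\{Y_a-m_i(x)\}-\mu_{a,i}(x)}{B_i(x)},
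\qquad
\mu_{a,i}(x)=\E\bigl[K_h(x-X_a)\{Y_a-m_i(x)\}\bigr].
\]
The influences of a fitting observation and of an audit observation are
\begin{equation}
\lambda_a=\int c\cdot\phi_a\,dQ_X,
\qquad
\xi_\ell=\frac1N\left\{W^0(Z'_\ell)-\int W^0\,dQ\right\}.
\label{eq:influences}
\end{equation}
Each is a centered function of its own observation, so all these variables are mutually independent. The scales are
\[
\sfit^2=\sum_a\E\lambda_a^2,
\qquad
\seval^2=\sum_\ell\E\xi_\ell^2=\frac{\Var_Q(W^0)}{N},
\qquad
s^2=\sfit^2+\seval^2 .
\]

The fitting influence is estimated through the proxy $\widetilde\lambda_a=\int\widetilde c\cdot\phi_a\,dQ_X$. Its unknown ingredients are $Q_X$ and the functions
\[
\eta_a=(B_L,B_F,m_L,m_F,\mu_{a,L},\mu_{a,F},m^Q).
\]
Let $\widehat Q_a$ and $\widehat\eta_a$ be estimates of them built without $Z_a$, by cross-fitting or from a pilot sample. Write $\widehat f_a$ for $\widetilde c\cdot\phi_a$ with $\widehat\eta_a$ in place of $\eta_a$, and set
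\[
\widehat\lambda_a=\int\widehat f_a\,d\widehat Q_a,
\qquad
\widehat\xi_\ell=\frac{W(Z'_\ell)-\widehat G}{N},
\]
\[
\widehat s_{\mathrm{fit}}^{\,2}=\sum_a\widehat\lambda_a^2,
\qquad
\widehat s_{\mathrm{eval}}^{\,2}=\frac{N}{N-1}\sum_\ell\widehat\xi_\ell^{\,2},
\qquad
\widehat s^{\,2}=\widehat s_{\mathrm{fit}}^{\,2}+\widehat s_{\mathrm{eval}}^{\,2}.
\]
Thus $N\widehat s_{\mathrm{eval}}^{\,2}$ is the sample variance of the audit gains.

\subsection{Assumptions and procedure-level theorem}

All bounds in the following conditions are uniform over stages and clients.

\begin{assumption}[Kernel, overlap, and clipping]
\label{ass:kernel}
The kernel $K$ is bounded with compact support, and $h\to0$. On a fixed neighborhood of the compact set $\mathcal X$, the laws of the $X_a$ and the law $Q_X$ have bounded Lebesgue densities. On $\mathcal X$, for $i\in\{L,F\}$, we have $B_i\ge c_0$ and $[m_i-c_{\mathrm{clip}},m_i+c_{\mathrm{clip}}]\subset J$, with a constant $c_{\mathrm{clip}}>0$.
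\end{assumption}

\begin{assumption}[Response moments]
\label{ass:moments}
For some $p>2$, the conditional moment $\E(|Y|^p\mid X=x)$ is bounded in $x$ under the fitting laws and under $Q$.
\end{assumption}

The next two conditions use the leverages $\gamma_a=|r_{a,L}|+|r_{a,F}|$, their maximum $\gamma_{\max}$, and the aggregate $\mathfrak r=\sum_a\gamma_a^2$.

\begin{assumption}[Information growth]
\label{ass:rates}
We have $\sqrt{\mathfrak r}/h\to0$, $\gamma_{\max}/\sqrt{\mathfrak r}\to0$, and $N\to\infty$.
\end{assumption}

\begin{assumption}[Nondegenerate fitting and audit variances]
\label{ass:nondegenerate}
For some $c_1>0$ and all large $t$, $\sfit^2\ge c_1\mathfrak r$ and $\Var_Q(W^0)\ge c_1$.
\end{assumption}

Assumptions~5.1--5.5 of JV, together with their hypothesis $N\to\infty$, contain these four conditions with $p=3$. The last condition is their Assumption~B.1. It is needed only to estimate $\sfit$. Write $\Delta_a=\int\widehat f_a\,d(\widehat Q_a-Q_X)$ for the error of the estimated integration rule.

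\begin{assumption}[Accuracy of the nuisance estimates]
\label{ass:nuisance}
There are deterministic numbers $\delta=\delta_t\to0$ and events $H_a$ determined by $(\widehat\eta_a,\widehat Q_a)$ such that $\Prob(\bigcap_aH_a)\to1$ and, on $H_a$,
\[
\sup_{x\in\mathcal X}|\widehat\eta_a(x)-\eta_a(x)|\le\delta,
\qquad
\E(\Delta_a^2\mid\widehat\eta_a,\widehat Q_a)\le\delta^2\gamma_a^2 .
\]
\end{assumption}

\begin{remark}[The integration norm]
\label{rem:norm}
JV require accuracy in sup norm and in integration norms that they do not specify. We ask only for mean-square accuracy of the integral, scaled by the factor $\gamma_a$ that the integrand carries. Nothing depends on this choice. JV use the accuracy requirement only through the inequality $\E\{(\widehat\lambda_a-\widetilde\lambda_a)^2\mid\widehat\eta_a,\widehat Q_a\}\le C\delta^2\gamma_a^2$ on $H_a$, and we use it only through the weaker inequality \eqref{eq:plugin} derived below. Our proof therefore covers every choice of norms for which theirs applies.
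\end{remark}

\begin{theorem}[Predictive-gain inference; Theorems 5.1 and B.12 of JV]
\label{thm:main}
Under Assumptions~\ref{ass:kernel}--\ref{ass:nuisance}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The pair $\bigl((\Gfit-\Gamma)/\sfit,\ (\widehat G-\Gfit)/\seval\bigr)$ converges in law to a pair of independent standard normal variables.
\item $(\widehat G-\Gamma)/s\Longrightarrow\mathcal N(0,1)$.
\item The ratios $\widehat s_{\mathrm{fit}}^{\,2}/\sfit^2$, $\widehat s_{\mathrm{eval}}^{\,2}/\seval^2$, and $\widehat s^{\,2}/s^2$ tend to one in probability, and
\[
(\widehat G-\Gamma)/\widehat s\Longrightarrow\mathcal N(0,1).
\]
\item For any deterministic thresholds $\tau=\tau_t$ and any fixed $\beta\in(0,1)$,
\[
\Prob(\widehat G>\tau)=\Phi\left(\frac{\Gamma-\tau}{s}\right)+o(1),
\qquad
\Prob\bigl\{\Gamma\ge\widehat G-\Phi^{-1}(1-\beta)\,\widehat s\bigr\}\longrightarrow1-\beta,
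\]
where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{theorem}

Neither $\Gamma$ nor $\sfit/\seval$ has to converge, and the audit size may grow at any rate. Appendix~\ref{app:proof} contains the proof.

\section{Discussion}
\label{sec:discussion}

Although the audit gains all depend on the same random fit, the error $\widehat G-\Gamma$ is to first order one sum of independent variables. Lemma~\ref{lem:linear} establishes this directly and takes the place of Lemmas~B.1--B.3 of JV. Since the audit terms of this sum do not involve the fit, their conditional results B.9--B.11 are not needed, and asymptotic independence is inherited from exact independence. Lemma~\ref{lem:influence} takes the place of their Lemmas~B.5--B.7. All normal limits and both variance limits then come from one classical fact, Lemma~\ref{lem:sums}.

The shorter argument also uses fewer hypotheses. JV assume fitting moments of order above four and audit moments of order above three, where any order above two is enough. Their conditions of uniform continuity, tightness of the conditional third moments, and asymptotic inactivity of the denominator floor can be dropped. As in JV, the accuracy of the nuisance estimates remains an assumption. Their pointwise, conditional, multi-client, boundary, and robustness theorems are separate statements that we do not treat.

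\appendix
\section*{Appendix}

\section{Predictive-gain inference: proofs}
\label{app:proof}

\subsection{Notation and kernel bounds}

Assumptions~\ref{ass:kernel}--\ref{ass:nuisance} are in force, $t$ is large, and $C$ denotes constants that do not depend on $t$, on the observation, or on $x\in\mathcal X$. By Jensen's inequality we may take $p\le4$. Put $\varepsilon=\mathfrak r/h$. Assumptions~\ref{ass:rates} and \ref{ass:nondegenerate} give
\begin{equation}
\varepsilon=h(\sqrt{\mathfrak r}/h)^2\to0,
\qquad
\varepsilon=o(\sfit),
\qquad
\varepsilon/N=o(\seval^2).
\label{eq:eps}
\end{equation}
The function $K_h$ is bounded by $C/h$ and vanishes outside $[-Ch,Ch]$. Since the densities and conditional moments are bounded,
\begin{equation}
\E\bigl|K_h(x-X_a)(1+|Y_a|)\bigr|^k\le Ch^{1-k}\quad(k=1,2),
\qquad
\sup_{u\in\mathbb R}\int|K_h(x-u)|\,Q_X(dx)\le C .
\label{eq:kernel}
\end{equation}
In particular $\mu_{a,i}$ is uniformly bounded on $\mathcal X$. So are $1/B_i$, $m$, $\widehat m$, $\overline m$, and $m^Q$, and hence $c$ and $\widetilde c$.

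\subsection{Reduction to independent summands}

\begin{lemma}[Linearization of the fitting and audit errors]
\label{lem:linear}
We have
\[
\E\Bigl|\Gfit-\Gamma-\sum_a\lambda_a\Bigr|\le C\varepsilon,
\qquad
\E\Bigl|\widehat G-\Gfit-\sum_\ell\xi_\ell\Bigr|^2\le\frac{C\varepsilon}{N}.
\]
\end{lemma}

\begin{proof}
Fix $x\in\mathcal X$. Let $T=(A_L,B_L,A_F,B_F)(x)\in\mathbb R^4$, and let $T+U$ be the corresponding vector of empirical summaries. Then $U$ is a sum of independent centered vectors, and \eqref{eq:kernel} gives $\E|U|^2\le C\sum_a\gamma_a^2/h=C\varepsilon$. Let $\rho:\mathbb R^4\to J^2$ be the floor-divide-clip map of \eqref{eq:fit}, so that $\widehat m(x)=\rho(T+U)$, and put $\Psi=w(\rho(\cdot);m^Q(x))$. Both $\rho$ and $\Psi$ are bounded by $C$.

If $|u'|,|u''|\le c_0/2$, then $B_i+u''\ge c_0/2$ and
\[
\left|\frac{A_i+u'}{B_i+u''}-m_i\right|=\frac{|u'-m_iu''|}{B_i+u''}\le C(|u'|+|u''|).
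\]
Hence there is a $\kappa>0$, independent of $t$ and $x$, such that neither the floor nor the clipping acts on the ball of radius $\kappa$ about $T$. On that ball $\rho$ is a pair of plain ratios with values in $J$ and denominators at least $c_0/2$, so the first two derivatives of $\rho$ and $\Psi$ are bounded by $C$. It follows that, for \emph{every} $u\in\mathbb R^4$,
\begin{equation}
|\rho(T+u)-\rho(T)|\le C|u|,
\qquad
|\Psi(T+u)-\Psi(T)-\nabla\Psi(T)\cdot u|\le C|u|^2 .
\label{eq:taylor}
\end{equation}
For $|u|<\kappa$ this is Taylor's theorem. For $|u|\ge\kappa$ it holds because the left sides are at most $C$ and $C(1+|u|)$, respectively.

Take $u=U$. Since $\rho(T)=m(x)$, the first inequality gives, at every $x\in\mathcal X$,
\begin{equation}
\E|\widehat m-\overline m|^2+|\overline m-m|^2=\E|\widehat m-m|^2\le C\varepsilon,
\qquad\text{and so}\qquad
|c-\widetilde c|\le C\sqrt\varepsilon .
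\label{eq:mse}
\end{equation}
By the chain rule and $A_i=m_iB_i$, we have $\nabla\Psi(T)\cdot U=\widetilde c\cdot S$, where
\[
S_i=\frac{(\widehat A_i-A_i)-m_i(\widehat B_i-B_i)}{B_i}=\sum_a\phi_{a,i},
\qquad |S|\le C|U| .
\]
The second inequality in \eqref{eq:taylor} therefore gives
\[
\E\bigl|w(\widehat m;m^Q)-w(m;m^Q)-c\cdot S\bigr|\le C\,\E|U|^2+C\sqrt\varepsilon\,\E|U|\le C\varepsilon .
\]
Because $w$ is affine in $y$, $\Gfit=\int w(\widehat m;m^Q)\,dQ_X$. Integrating over $x$ shows that $\Gfit$ is the sum of a constant, $\sum_a\lambda_a$, and a remainder $R$ with $\E|R|\le C\varepsilon$. Subtracting the mean proves the first bound.

For the second, put $D_\ell=(W-W^0)(Z'_\ell)$ and $\overline D=N^{-1}\sum_\ell D_\ell$. On $J^2$ the function $w(\cdot;y)$ has Lipschitz constant at most $C(1+|y|)$. As $Z'_\ell$ is independent of the fit, \eqref{eq:mse} gives
\begin{equation}
\E D_\ell^2\le C\varepsilon\,\E(1+|Y'_\ell|)^2\le C\varepsilon .
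\label{eq:D}
\end{equation}
Now $\widehat G-\Gfit-\sum_\ell\xi_\ell=\overline D-\int(W-W^0)\,dQ$. Given the fitting data, this is a centered average of $N$ i.i.d.\ terms, so its second moment is at most $\E D_1^2/N$.
\end{proof}

\subsection{True and estimated influences}

Write $\lambda$, $\widehat\lambda$, $\xi$, and $\widehat\xi$ for the vectors with entries $\lambda_a$, $\widehat\lambda_a$, $\xi_\ell$, and $\widehat\xi_\ell$.

\begin{lemma}[Envelopes and plug-in errors]
\label{lem:influence}
We have $|\lambda_a|\le C\gamma_a(1+|Y_a|)$ and $|\xi_\ell|\le C(1+|Y'_\ell|)/N$. Moreover,
\[
|\widehat\lambda-\lambda|=o_{\Prob}(\sfit),
\qquad
|\widehat\xi-\xi|=o_{\Prob}(\seval).
\]
\end{lemma}

\begin{proof}
For any bounded $g:\mathcal X\to\mathbb R^3$, random or not, \eqref{eq:kernel} gives
\[
\left|\int\bigl\{g_1(x)K_h(x-X_a)Y_a-g_2(x)K_h(x-X_a)-g_3(x)\bigr\}\,Q_X(dx)\right|
\le C(1+|Y_a|)\sup_{\mathcal X}|g| .
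\]
The proxy $\widetilde\lambda_a$ is the sum over $i\in\{L,F\}$ of $r_{a,i}$ times this integral with $g=(\widetilde c_i/B_i)(1,m_i,\mu_{a,i})$. This $g$ is bounded by $C$. By \eqref{eq:mse}, it changes by at most $C\sqrt\varepsilon$ when $c$ replaces $\widetilde c$. On $H_a$ it changes by at most $C\delta$ when $\widehat\eta_a$ replaces $\eta_a$, since the estimated denominators are at least $c_0-\delta\ge c_0/2$. The integral is linear in $g$, so with $e_a=\gamma_a(1+|Y_a|)$,
\[
|\lambda_a|\le Ce_a,
\qquad
|\lambda_a-\widetilde\lambda_a|\le C\sqrt\varepsilon\,e_a,
\qquad
|\widehat\lambda_a-\widetilde\lambda_a|\le C\delta e_a+|\Delta_a|\ \text{ on }H_a .
\]
The last inequality and Assumption~\ref{ass:nuisance} yield
\begin{equation}
\E\bigl\{\mathbf 1_{H_a}(\widehat\lambda_a-\widetilde\lambda_a)^2\bigr\}\le C\delta^2\gamma_a^2 .
\label{eq:plugin}
\end{equation}
With $H=\bigcap_aH_a$, summation gives $\E\{\mathbf 1_H|\widehat\lambda-\lambda|^2\}\le C(\delta^2+\varepsilon)\mathfrak r=o(\sfit^2)$. Since $\Prob(H)\to1$, Markov's inequality proves the claim for $\widehat\lambda$.

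The envelope for $\xi_\ell$ follows from $|W^0(x,y)|\le C(1+|y|)$. Finally, $N(\widehat\xi_\ell-\xi_\ell)=D_\ell-\overline D-\sum_k\xi_k$. By \eqref{eq:D}, the right side has second moment at most $C(\varepsilon+\seval^2)$. Hence $\E|\widehat\xi-\xi|^2\le C(\varepsilon+\seval^2)/N=o(\seval^2)$.
\end{proof}

\subsection{Normal limits and studentization}

\begin{lemma}[Sums and sums of squares]
\label{lem:sums}
Fix $p\in(2,4]$. At each stage let $\zeta=(\zeta_b)$ be a finite vector of independent centered variables with $\sigma^2=\sum_b\E\zeta_b^2\in(0,\infty)$. If $\Lambda(\zeta):=\sigma^{-p}\sum_b\E|\zeta_b|^p\to0$, then $\sum_b\zeta_b/\sigma\Longrightarrow\mathcal N(0,1)$ and $|\zeta|/\sigma\to1$ in probability.
\end{lemma}

\begin{proof}
The first conclusion is Lyapunov's theorem \citep[Theorem~27.3]{Billingsley1995}. For the second, scale so that $\sigma=1$, and write $|\zeta|^2=V_1+V_2$, where $V_1=\sum_b\zeta_b^2\mathbf 1\{|\zeta_b|\le1\}$. Then $\Var V_1\le\Lambda$ because $p\le4$, and $\E V_2\le\Lambda$ because $p>2$. As $V_2\ge0$ and $\E|\zeta|^2=1$, we get $\E\bigl||\zeta|^2-1\bigr|\le\sqrt\Lambda+2\Lambda\to0$.
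\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The envelopes of Lemma~\ref{lem:influence} and Assumptions~\ref{ass:moments}--\ref{ass:nondegenerate} give
\[
\Lambda(\lambda)\le C\left(\frac{\gamma_{\max}}{\sqrt{\mathfrak r}}\right)^{p-2}\to0,
\qquad
\Lambda(\xi)\le CN^{1-p/2}\to0 .
\]
The pooled vector $(\lambda,\xi)$ has independent entries and total variance $s^2\ge\max\{\sfit^2,\seval^2\}$, so its Lyapunov ratio is at most $\Lambda(\lambda)+\Lambda(\xi)$. Lemma~\ref{lem:sums} thus applies to all three vectors.

By Lemma~\ref{lem:linear} and \eqref{eq:eps},
\[
\Gfit-\Gamma=\sum_a\lambda_a+o_{\Prob}(\sfit),
\qquad
\widehat G-\Gfit=\sum_\ell\xi_\ell+o_{\Prob}(\seval).
\]
The two sums are independent at every stage, so their separate normal limits give (i). Adding the two expansions and using the pooled vector gives (ii).

By the triangle inequality and Lemmas~\ref{lem:influence} and \ref{lem:sums}, both $|\widehat\lambda|/\sfit$ and $|\widehat\xi|/\seval$ tend to one in probability. Since $N/(N-1)\to1$, so do the first two ratios in (iii), and the third is a convex combination of them. Slutsky's theorem and (ii) give the studentized limit.

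Because $\Phi$ is continuous, the distribution functions in (ii) converge uniformly. Evaluating them at $(\tau-\Gamma)/s$ gives the first statement of (iv). The second is the studentized limit evaluated at $\Phi^{-1}(1-\beta)$.
\end{proof}

\end{document}
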